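# Submodular Maximization with a Hidden Concave Extension: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Noble and Bilmes maximize a deep submodular function (DSF) over a matroid by placing its multilinear extension within a factor $1-\gamma$ of a concave function and running gradient ascent on that function. We ask what remains when the concave function is only known to *exist*, and a monotone submodular objective is available only through value queries. We characterize the optimal approximation ratio $\rho(\gamma)$ for every $\gamma$, and prove that
$$\rho(\gamma)=1-(1+o(1))\,(4\gamma/\pi^2)^{1/3}\qquad(\gamma\to0).$$
Thus a hidden extension still gives a ratio tending to one, but hiding it turns a loss of $\gamma$ into a loss of order $\gamma^{1/3}$. The ratio exceeds $1-1/e$ exactly when $\gamma$ is below an explicit constant $\gamma^*\approx0.147$. The algorithm is conditional gradient ascent on an average of rescaled multilinear extensions, and doing better requires exponentially many queries. The cube-root law also holds, with the same constant, for functions within a factor $1+\gamma$ of a hidden DSF.

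## 1 Introduction

Let $V=[n]$. A function $f:2^V\to\mathbb R_+$ is monotone submodular if each gain $f(A\cup\{v\})-f(A)$ is non-negative and can only decrease as $A$ grows. Under a matroid constraint, such a function can be maximized within a factor $1-1/e$ [6], and polynomially many value queries cannot do better [14].

Better guarantees are known for structured objectives. A deep submodular function [7, 5] is computed by a network with non-negative weights and concave activations. On fractional inputs the same network computes a concave extension $F$. Bai, Noble and Bilmes [3] showed that, for dense first-layer weights and points of large norm, the multilinear extension $\mathcal L_f$ satisfies
$$(1-\gamma)F\le\mathcal L_f\le F \tag{1}$$
with small $\gamma$. Maximizing $F$ and rounding then gives a $(1-\gamma)$-approximation.

This argument uses two things: the fact that $\mathcal L_f$ is nearly concave, and a description of $F$ that can be differentiated. When $f$ is supplied by a simulator or a closed model, or is only approximately a DSF, the first may hold without the second. We therefore ask: *does gradient ascent need to see the concave extension?*

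Our answer has four parts.

1. **The optimal ratio.** If (1) holds for some unknown concave $F$, the best ratio achievable by value queries equals the value $\rho(\gamma)$ of a linear optimization problem over functions of two variables. A gradient method attains it up to any fixed $\epsilon$ (Theorem 1).

2. **A cube-root law.** Our main result is $1-\rho(\gamma)\sim(4\gamma/\pi^2)^{1/3}$, with an explicit algorithm and explicit hard instances (Theorem 2).

3. **A threshold.** The promise (1) improves on $1-1/e$ if and only if $\gamma<\gamma^*\approx0.147$ (Theorem 3). At $\gamma=0.15$, for example, a visible extension guarantees $0.85$, while a hidden one guarantees nothing beyond $1-1/e$.

4. **Hidden DSFs.** For exact DSFs in the regime of [3], value queries suffice to recover the order of the guarantee in [3] (Theorem 4). A relative model error of $\gamma$ brings back the full cube-root loss (Corollary 1).

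### 1.1 Background and related work

The largest factor $1-\gamma$ for which (1) holds on $[0,1]^n$ is the **correlation gap** of $f$ [2]. It is always at least $1-1/e$ [6]. It has been turned into an approximation guarantee in several settings where a concave relaxation can be computed. These include coverage functions [1, 11], concave coverage functions [4, 8], and DSFs [3]. The closest general statement is due to Husić, Koh, Loho and Végh [10], building on Shioura [15]: a sum of monotone $M^\natural$-concave functions can be maximized within the smallest correlation gap of its summands. That algorithm queries each summand separately. We know of no earlier value-oracle guarantee above $1-1/e$ from a bound on the correlation gap alone.

Curvature $c$ gives the optimal ratio $1-c/e$ [18], and [17] extends this idea to functions with a large $M^\natural$-concave part. Curvature measures closeness to a modular function, and can equal one when $\gamma$ is arbitrarily small. Without submodularity, Singer and Vondrák [16] proved strong impossibility results for maximizing concave functions through an oracle with small relative error. Theorem 2 shows that diminishing returns removes this obstruction in every dimension.

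We build on two established methods. Optimizing a weighted average of $\mathcal L_f(sx)$ is the non-oblivious search of Filmus and Ward [9], in the continuous form of [13, 20]. Those works use exponential weights on $s\in[0,1]$. Our explicit weight lies in a narrow window on both sides of $s=1$. Hiding the optimum by flattening a function near its symmetric points follows Nemhauser and Wolsey [14] and Vondrák [19]. Here the flattening must also preserve (1).

## 2 Background and Problem Setup

Throughout, $f$ is monotone submodular and $f(\emptyset)=0$. For $z\in\mathbb R_+^n$, write $R\sim z$ for a random set containing each $i$ independently with probability $\min(z_i,1)$. We define the multilinear extension on the whole orthant by $\mathcal L_f(z)=E_{R\sim z}f(R)$. Its right partial derivatives are
$$\partial_i\mathcal L_f(z)=\mathbf 1[z_i<1]\;E_{R\sim z}[f(R+i)-f(R-i)]. \tag{2}$$
They are non-negative and non-increasing in $z$.

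A function $h$ has *diminishing returns* (DR) if $h(z+v)-h(z)\ge h(z'+v)-h(z')$ whenever $z\le z'$ and $v\ge0$. By (2), $\mathcal L_f$ is non-decreasing and DR. Every non-decreasing DR function is concave along non-negative directions, and its minimum with a constant is again DR.

### 2.1 Matroids and rounding

Let $\mathcal M$ be a loopless matroid of rank $k$ with base polytope $\mathcal P$. Let $y$ be the indicator vector of an optimal base. In the analysis of algorithms we scale $f$ so that $\mathcal L_f(y)=1$. Pipage rounding [1, 6] turns any $x\in\mathcal P$ into a random base of expected value at least $\mathcal L_f(x)$, in polynomial time. In particular, $\mathcal L_f\le1$ on $\mathcal P$.

### 2.2 Deep submodular functions

We write a monotone DSF as $f(A)=\Psi(W\mathbf 1_A)$. The first-layer matrix $W$ has $|V^{(1)}|$ rows and entries in $[w_{\min},w_{\max}]$. The function $\Psi$ is built from coordinates by non-negative linear combinations and by continuous non-decreasing concave activations vanishing at zero. The natural concave extension is $F(x)=\Psi(Wx)$. Put $\kappa=kw_{\min}/w_{\max}$. Theorem 1 and Lemma 1 of [3] give, for $x\in[0,1]^n$ and $0<\delta<1$,
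$$(1-\delta)\Big[1-|V^{(1)}|\,e^{-\delta^2\kappa\|x\|_1/(2k)}\Big]F(x)\le\mathcal L_f(x)\le F(x). \tag{3}$$

### 2.3 Maximization with a hidden extension

**Definition 1.** For $0<\gamma<1$, the function $f$ is *$\gamma$-sandwiched* if some concave $F$ satisfies (1) on $[0,1]^n$.

**Problem 1:** Given $\gamma$, an independence oracle for $\mathcal M$, and a value oracle for a $\gamma$-sandwiched $f$, maximize $f(A)$ over independent sets $A$.

The algorithm has no access to $F$. As usual, it may query $f$ on any set.

## 3 Two-dimensional sections of the multilinear extension

To compare a point $x\in\mathcal P$ with the optimum, we examine
$$H_x(a,b)=\mathcal L_f(ay+bx).$$

### 3.1 Profiles

**Definition 2.** A *$\gamma$-profile* is a function $H:[0,1]\times[0,\infty)\to\mathbb R$ such that:

1. $H$ is non-decreasing and DR.
2. $0\le H(a,b)\le2+b$ and $H(1,0)\ge1$.
3. $H(\sum_jp_jz_j)\ge(1-\gamma)\sum_jp_jH(z_j)$ for every finite convex combination.

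Condition 3 is equivalent to $(1-\gamma)\hat H\le H\le\hat H$ for some concave $\hat H$. If $f$ is $\gamma$-sandwiched, then every $H_x$ is a $\gamma$-profile. For condition 2, note that $H_x(a,b)\le\mathcal L_f(y)+\mathcal L_f(bx)\le1+\max(1,b)$.

For a profile $H$, let
$$g(b)=H(0,b),\qquad u(b)=\sup_{0<a\le1}\frac{H(a,b)-g(b)}a,$$
and let $g'$ be the left derivative of the concave function $g$. By concavity in $a$, the value $u(b)$ is the slope of $H$ in $a$ at $(0,b)$. It is non-increasing in $b$. Condition 3, applied to the points $(1,0)$ and $(0,b/(1-a))$, gives
$$H(a,b)\ge(1-\gamma)\Big[a+(1-a)\,g\Big(\frac b{1-a}\Big)\Big]\qquad(0<a<1). \tag{4}$$

Call $H$ *stationary* if $u(b)\le g'(b)$ for all $b>0$. Informally, the optimum looks no better than the current point at any scale. Equivalently,
$$\lambda_{a,b,b'}(H):=\frac{H(a,b')-g(b')}a-\frac{g(b')-g(b)}{b'-b}\le0\qquad(0<a\le1,\ 0<b<b'). \tag{5}$$

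**Problem 2:** $\quad\rho(\gamma)=\min\{g(1):H\text{ is a stationary }\gamma\text{-profile}\}$.

Each defining constraint is a non-strict linear inequality in finitely many values of $H$. The $\gamma$-profiles therefore form a compact convex set under pointwise convergence, as do the stationary ones. The constant function $1$ is stationary, so the minimum exists and $\rho(\gamma)\le1$.

### 3.2 Hard instances

Every stationary profile gives a query lower bound.

**Lemma 1.** *Fix $\gamma$ and $\epsilon>0$. Any randomized algorithm for Problem 1 with expected ratio $\rho(\gamma)+\epsilon$ needs $2^{\Omega(n)}$ value queries for infinitely many $n$, even under a cardinality constraint.*

*Proof.* See Appendix A. ∎

For small $\gamma$ we construct a stationary profile from a one-layer DSF. At $a=0$, that DSF's slope toward the optimum has an advantage of order $\gamma^{1/3}$. A perturbation of height $\gamma$ removes the advantage while preserving diminishing returns.

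**Lemma 2.** *As $\gamma\to0$, we have $\rho(\gamma)\le1-(1-o(1))(4\gamma/\pi^2)^{1/3}$.*

*Proof.* See Appendix B. ∎

## 4 Gradient Ascent without the Extension

### 4.1 The potential and its gradient

A *weight* is a bounded measurable function $\mu\ge0$ supported in a compact interval $[s_0,s_1]\subset(0,\infty)$. It defines the potential
$$\Phi(x)=\int\frac{\mu(s)}s\,\mathcal L_f(sx)\,ds,\qquad\nabla\Phi(x)=\int\mu(s)\,\nabla\mathcal L_f(sx)\,ds.$$
For the profile $H_x$ we have $u(s)=\nabla\mathcal L_f(sx)\cdot y$, and $g'(s)=\nabla\mathcal L_f(sx)\cdot x$ for almost every $s$. Hence
$$\nabla\Phi(x)\cdot(y-x)=\int\mu\,(u-g'). \tag{6}$$
Drawing $s$ with density $\mu/\|\mu\|_1$ and $R\sim sx$ in (2), and multiplying by $\|\mu\|_1$, gives an unbiased estimate of $\nabla\Phi(x)$ from $n+1$ value queries.

---
**Algorithm 1:** Conditional gradient ascent on $\Phi$

**input:** weight $\mu$, step size $\eta$, iteration count $T$, sample size $N$

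Let $x^{(0)}$ be the indicator vector of any base.

**for** $t=0,\dots,T-1$ **do**
- Let $q^{(t)}$ be the mean of $N$ independent estimates of $\nabla\Phi(x^{(t)})$.
- Find $v^{(t)}\in\operatorname{argmax}_{v\in\mathcal P}q^{(t)}\cdot v$ by the matroid greedy algorithm.
- Set $x^{(t+1)}=(1-\eta)x^{(t)}+\eta v^{(t)}$.

**return** the pipage rounding of $x^{(t)}$ for a uniformly random $t\in\{0,\dots,T-1\}$.

---

**Lemma 3.** *Suppose that $g(1)+\int\mu\,(u-g')\ge r$ for every $H_x$ with $x\in\mathcal P$. For suitable $\eta$ and $T,N=O(n^2\epsilon^{-2})$, Algorithm 1 has expected ratio at least $r-\epsilon$. The implied constants are polynomial in $\sup\mu$, $s_1$ and $1/s_0$.*

*Proof.* See Appendix C. ∎

### 4.2 Choosing the weight

Duality supplies a nearly optimal weight for every $\gamma$.

**Lemma 4.** *For every $\gamma$ and $\epsilon>0$ there is a step-function weight $\mu$ such that $g(1)+\int\mu\,(u-g')\ge\rho(\gamma)-\epsilon$ for all $\gamma$-profiles.*

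*Proof.* See Appendix D. ∎

Lemmas 1, 3 and 4 identify the values of Problems 1 and 2.

**Theorem 1.** *Fix $0<\gamma<1$ and $\epsilon>0$. With a suitable weight, Algorithm 1 solves Problem 1 with expected ratio $\rho(\gamma)-\epsilon$ in polynomial time. Expected ratio $\rho(\gamma)+\epsilon$ requires exponentially many value queries.*

For small $\gamma$ we can give the weight in closed form.

**Lemma 5.** *For all sufficiently small $\gamma$ there is an explicit weight $\mu$ such that every $\gamma$-profile with $g(1)\le1$ satisfies*
$$g(1)+\int\mu\,(u-g')\ge1-(4\gamma/\pi^2)^{1/3}-O(\sqrt\gamma).$$
*In place of condition 3 of Definition 2, it suffices that (4) hold for $b\in[1/2,3/2]$.*

*Proof.* See Appendix E. ∎

For a stationary profile the integral is non-positive, so Lemma 5 also bounds $\rho(\gamma)$ from below. With Lemma 2 this proves our main result.

**Theorem 2.** *As $\gamma\to0$,*
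$$\rho(\gamma)=1-(1+o(1))\Big(\frac{4\gamma}{\pi^2}\Big)^{1/3}.$$

We can also locate exactly the point at which the promise stops helping.

**Theorem 3.** *Let*
$$\gamma^*=\sup_{0<q<1,\ 0<b\le1}\ \frac{q\,(e^{-b}-e^{-b/q})}{1-q\,e^{-b/q}}.$$
*Then $\rho(\gamma)>1-1/e$ for $\gamma<\gamma^*$, and $\rho(\gamma)=1-1/e$ for $\gamma\ge\gamma^*$.*

*Proof.* See Appendix F. ∎

Numerically, $\gamma^*\approx0.147$, attained near $(q,b)=(0.47,0.53)$.

## 5 Hidden Deep Submodular Functions

With the network in hand, (3) yields a loss of order $\sqrt{\log(\kappa|V^{(1)}|)/\kappa}$. For an exact DSF, value queries do at least as well in order of magnitude.

**Theorem 4.** *Let $f$ be a DSF of any depth and width with $\kappa\ge64$. Take $\mu$ to be the uniform density on $[1-4/\sqrt\kappa,\,1]$. Then Algorithm 1 has expected ratio $1-8/\sqrt\kappa-\epsilon$ and runs in polynomial time.*

*Proof.* See Appendix G. ∎

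Now let a monotone submodular $f$ satisfy $f_0\le f\le(1+\gamma)f_0$ for a DSF $f_0$ with large $\kappa$. If $f_0$ is known, maximizing it loses only about $\gamma$. If $f_0$ is hidden, the loss is much larger.

**Corollary 1.** *Consider monotone submodular functions $f$ such that $f_0\le f\le(1+\gamma)f_0$ for some unknown DSF $f_0$ with $\kappa\ge4\gamma^{-4}\ln(|V^{(1)}|/\gamma^2)$. The best ratio achievable with polynomially many value queries to $f$ is $1-(1+o(1))(4\gamma/\pi^2)^{1/3}$ as $\gamma\to0$. The hardness holds even when $f_0$ is a sum of truncated modular functions, $w_{\min}/w_{\max}\ge1/2$, and $|V^{(1)}|$ is independent of $k$.*

*Proof.* See Appendix H. ∎

## A Proof of Lemma 1

Let $H$ be any stationary $\gamma$-profile with $g(1)\le1$, and let $\hat H$ be its concave majorant from condition 3. We show that ratio $g(1)+\epsilon$ is hard.

Stationarity gives
$$H(a,b)\le g(b)+a\,g'(b)\qquad(b>0). \tag{7}$$
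Taking $a=1$ gives $g+g'\ge1$. Thus $e^b(g(b)-1)$ is non-decreasing on $(0,\infty)$, and
$$g(b)\ge1-e^{-b}. \tag{8}$$

We choose a small $\delta<1/4$, then $\eta$ much smaller than $\gamma\delta^3$, and finally a large $k$. Write $s=a+b$ and $\beta=1+\ln(1/\delta)$.

**Regularization.** Let
$$K(a,b)=\min\{H(a,b+\delta),\,1-\delta\}+\delta,$$
and define the concave function $\hat K$ from $\hat H$ in the same way. The function $K$ is non-decreasing and DR, with values in $[\delta,1]$. We have $K(1,0)=1$ and $K(0,1)\le g(1)+2\delta$. By (8), $K=1$ whenever $s\ge\beta$. Since $\hat K\le1$,
$$0\le\hat K-K\le\gamma(\hat K-\delta)\le\gamma(1-\delta)\hat K. \tag{9}$$

Truncation at $1-\delta$ preserves (5). Indeed, if $g(b')\ge1-\delta$, the first quotient becomes zero. Otherwise it can only decrease, and the second quotient is unchanged. Letting $b'\downarrow b$ and then $a\downarrow0$ shows that the right partial derivatives satisfy
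$$K_a(0,b)\le K_b(0,b)\le1/\delta\qquad(b\ge0). \tag{10}$$
The last bound follows from concavity and the shift by $\delta$. By DR, $K$ is $(1/\delta)$-Lipschitz in each variable.

**Flattening.** Define the order-preserving map $\psi(a,b)=(a-\min(a,\eta),\ b+\min(a,\eta))$. With $K_0=K(0,0)\ge\delta$, put
$$Q(a,b)=K(\psi(a,b))-K_0\,(1-s/\eta)_+.$$
The right derivative of $K\circ\psi$ in $b$ is $K_b\circ\psi$. Its right derivative in $a$ is $K_b\circ\psi$ for $a<\eta$, and $K_a\circ\psi$ for $a\ge\eta$. By DR and (10), both derivatives are non-negative and non-increasing. The remaining term of $Q$ is a non-decreasing concave function of $s$. So $Q$ is non-decreasing and DR, and $Q(0,0)=0$.

We compare $Q$ with $J=\min\{K,K_0s/\eta\}$.

- For $s\le\eta$, we have $J=K_0s/\eta$ and $0\le Q-J\le s/\delta$.
- For $s\ge\eta$, we have $J\ge\delta$ and $|Q-K|\le\eta/\delta$. Also $0\le K-J\le(K_0+s/\delta-K_0s/\eta)_+\le\eta/\delta$.

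Consequently
$$|Q-J|\le(2\eta/\delta^2)\,J. \tag{11}$$

**The set function.** Let $n=\lceil2\beta/\eta\rceil k$. For $U\subset V$ of size $k$, define
$$z(A)=\big(|A\cap U|/k,\ |A\setminus U|/k\big),\qquad f_U(A)=Q(z(A)).$$
This function is normalized, monotone and submodular. We check that it is $\gamma$-sandwiched.

Let $x\in[0,1]^n$, $R\sim x$, $z(x)=Ez(R)$, $s=\|x\|_1/k$ and $s_R=|R|/k$. The variable $s_R$ and both coordinates of $z(R)$ have variance at most $s/k$. We claim that, uniformly in $x$ as $k\to\infty$,
$$EJ(z(R))\ge(1-o(1))\,J(z(x)). \tag{12}$$

- If $s<\eta/2$, use $J(z(R))\ge(K_0/\eta)\min(s_R,\eta)$ and $E(s_R-\eta)_+\le E(s_R-s)^2/(\eta-s)\le2s/(k\eta)$.
- If $\eta/2\le s\le2\beta$, then $J(z(x))\ge\delta/2$. Since $J$ is Lipschitz, the error is $O(k^{-1/2})$.
- If $s>2\beta$, then Chebyshev's inequality gives $J(z(R))=1$ with probability $1-O(1/k)$.

Let $\hat J=\min\{\hat K,K_0(a+b)/\eta\}$ and $F(x)=(1+2\eta/\delta^2)\hat J(z(x))$. Then $F$ is concave. By (11) and Jensen's inequality, $\mathcal L_{f_U}\le F$. By (9), (11) and (12),
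$$\mathcal L_{f_U}\ge(1-o(1))\,\frac{1-2\eta/\delta^2}{1+2\eta/\delta^2}\,(1-\gamma+\gamma\delta)\,F\ge(1-\gamma)F$$
for our choice of parameters.

**Hiding $U$.** Impose the constraint $|A|\le k$ and choose $U$ uniformly. Let $\bar f(A)=Q(0,|A|/k)$, which does not depend on $U$. We have $f_U(A)=\bar f(A)$ if $|A\cap U|\le\eta k$ or $|A|\ge\beta k$. For a fixed $A$ with $|A|<\beta k$, the mean of $|A\cap U|$ is at most $\eta k/2$. Hoeffding's inequality for sampling without replacement gives
$$\Pr[f_U(A)\ne\bar f(A)]\le e^{-\eta^2k/2}.$$

Fix the algorithm's random bits and run it on $\bar f$, counting its output as a query. If it makes at most $e^{\eta^2k/4}$ queries, then with probability $1-o(1)$ it receives the same answers from $f_U$. In that event its output has value at most $Q(0,1)\le g(1)+2\delta$. All values are at most one, and $f_U(U)\ge1-\eta/\delta$. For small $\delta$, some $U$ therefore gives expected ratio below $g(1)+\epsilon$. ∎

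## B Proof of Lemma 2

Fix $\omega\ge1$ and $0<\theta<1$. Implied constants in this section may depend on both.

**Construction.** Let $c(\tau)=c_0(1+\tau^2)^{-2}$, with $c_0$ chosen so that $\int_{-\omega}^\omega c=1$. Put
$$d(\tau)=\int_\tau^\omega r\,c(r)\,dr=\frac{c_0}2\Big(\frac1{1+\tau^2}-\frac1{1+\omega^2}\Big),\qquad\xi=\frac d{\theta^2c},\qquad\ell=\Big(\frac{8\theta^4\gamma}{c_0}\Big)^{1/3}.$$
Let $Z$ have density $c$ on $[-\omega,\omega]$, and let $t=1+\ell Z$. Writing $\tau=(b-1)/\ell$, define
$$G(a,b)=E\min\{ta+b,\ t\},\qquad B(a,b)=\frac{\theta\ell^3c(\tau)}2\Big(\xi(\tau)-\frac a{\ell^2}\Big)_+^2,\qquad H=G+B.$$
For small $\gamma$, the function $G$ is concave, non-decreasing and DR. The function $B$ has a Lipschitz gradient. It is positive only on the region
$$\Omega=\{(a,b):|\tau|<\omega,\ a<\ell^2\xi(\tau)\}.$$
We show that $H$ is a stationary $\gamma$-profile for small $\gamma$.

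**Diminishing returns.** Let $\varphi(v)=E\min(v,t)$, so that $\varphi''(v)=-c((v-1)/\ell)/\ell$ for $|v-1|<\ell\omega$. For $a<1$ and $v=b/(1-a)$, the identity $Et=1$ gives $G=a+(1-a)\varphi(v)$. Hence
$$(G_{aa},G_{ab},G_{bb})=\frac{\varphi''(v)}{1-a}\,(v^2,v,1).$$
On $\Omega$ we have $a=O(\ell^2(\omega-|\tau|))$. Therefore $(v-1)/\ell=\tau+O(\ell(\omega-|\tau|))$, which lies in $(-\omega,\omega)$. So all three second derivatives of $G$ equal $-(1+O(\ell))\,c(\tau)/\ell$ on $\Omega$. On the same region,
$$B_{aa}=\theta\,c(\tau)/\ell,\qquad B_{ab}=O(1),\qquad B_{bb}=O(\ell).$$
Since $\theta<1$ and $c$ is bounded below on $[-\omega,\omega]$, all second derivatives of $H$ are negative on $\Omega$.

Thus, on $\{a<1\}$, the gradient of $H$ is locally Lipschitz and has non-positive partial derivatives almost everywhere. It is therefore non-increasing. It vanishes for large $b$, so it is non-negative. By continuity, $H$ is non-decreasing and DR on its whole domain. Also $0\le H\le1$ and $H(1,0)=1$.

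**Stationarity.** At $a=0$ and $|\tau|\le\omega$,
$$G_a-G_b=E\big[(t-1)\mathbf 1[t>b]\big]=\ell\,d(\tau),\qquad B_a=-\ell\,d(\tau)/\theta.$$
Since $B(0,b)=\ell^3d^2/(2\theta^3c)$, we have $B_b=O(\ell^2d)$. Hence
$$H_a-H_b=\ell\,d\cdot(1-1/\theta+O(\ell))\le0.$$
At $a=0$ and $|\tau|>\omega$, this difference is zero.

**The sandwich.** On $\Omega$ we have $d^2/c\le c_0/4$, and so $B\le\ell^3c_0/(8\theta^3)=\theta\gamma$. There we also have $G\ge1-\ell\omega\ge\theta$. Thus everywhere
$$G\le H\le(1+\gamma)G, \tag{13}$$
and condition 3 holds with $\hat H=(1+\gamma)G$.

**The value.** Finally,
$$g(1)=1-\ell\,d(0)+O(\gamma)=1-\theta^{4/3}c_0^{2/3}\,\frac{\omega^2}{1+\omega^2}\,\gamma^{1/3}+O(\gamma).$$
Let $\gamma\to0$, and then let $\theta\to1$ and $\omega\to\infty$. Since $c_0\to2/\pi$, the coefficient tends to $(4/\pi^2)^{1/3}$. ∎

## C Proof of Lemma 3

We use the standard Frank–Wolfe analysis for non-concave objectives [12], after checking smoothness.

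All gains of $f$ lie in $[0,1]$, because $\mathcal M$ is loopless. Suppose $\|x-x'\|_\infty\le\eta$. The sets $R\sim sx$ and $R'\sim sx'$ can be coupled to differ with probability at most $ns_1\eta$. The indicators in (2) differ only when $1/s$ lies between $x_i$ and $x_i'$. Such $s\le s_1$ form a set of measure at most $s_1^2\eta$.

Hence there is a constant $C\ge1$, polynomial in the stated parameters, such that:

- $|\partial_i\Phi(x)-\partial_i\Phi(x')|\le Cn\eta$ for all $i$;
- $0\le\Phi\le C$ on $\mathcal P$, since $\mathcal L_f(sx)\le\max(1,s)$;
- the sampling error $e_t=\|q^{(t)}-\nabla\Phi(x^{(t)})\|_1$ has $Ee_t\le Cn/\sqrt N$.

Because $q^{(t)}\cdot v^{(t)}\ge q^{(t)}\cdot y$,
$$\Phi(x^{(t+1)})-\Phi(x^{(t)})\ge\eta\,\nabla\Phi(x^{(t)})\cdot(y-x^{(t)})-\eta e_t-Cn^2\eta^2.$$
Summing over $t$, a uniformly random iterate $x$ satisfies
$$E\,\nabla\Phi(x)\cdot(y-x)\le\frac C{\eta T}+\frac{Cn}{\sqrt N}+Cn^2\eta.$$
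This is at most $\epsilon$ for $\eta=\epsilon/(3Cn^2)$ and $T=N=\lceil9C^2n^2/\epsilon^2\rceil$. By (6) and the hypothesis, $E\mathcal L_f(x)\ge r-\epsilon$. Pipage rounding preserves this bound. ∎

## D Proof of Lemma 4

Let $\mathcal K$ be the compact convex set of $\gamma$-profiles. No member of $\mathcal K$ satisfies both $g(1)\le\rho(\gamma)-\epsilon$ and all the constraints (5). By compactness, the same is true for finitely many of these constraints, say $\lambda_1,\dots,\lambda_m\le0$.

The image of $\mathcal K$ under
$$H\mapsto\big(g(1)-\rho(\gamma)+\epsilon,\ \lambda_1(H),\dots,\lambda_m(H)\big)$$
is thus a compact convex set disjoint from the non-positive orthant. Strict separation gives $p_0,\dots,p_m\ge0$ such that
$$p_0\,(g(1)-\rho(\gamma)+\epsilon)+\sum_{j=1}^mp_j\lambda_j(H)>0\qquad(H\in\mathcal K).$$
The constant profile shows that $p_0>0$, so we may take $p_0=1$.

Since $u$ is non-increasing,
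$$\lambda_{a,b,b'}(H)\le\frac1{b'-b}\int_b^{b'}(u-g').$$
If $\lambda_j=\lambda_{a_j,b_j,b_j'}$, then the weight $\mu=\sum_{j\ge1}p_j\mathbf 1_{[b_j,b_j']}/(b_j'-b_j)$ has the required property. ∎

## E Proof of Lemma 5

Implied constants in this section are absolute. Put $\ell=(4\pi\gamma)^{1/3}$ and $\omega=\ell^{-1/4}$.

**The weight.** For $0\le\tau\le\omega$, define
$$M(\tau)=4\nu_0(1+\tau^2)^2\int_\tau^\omega\frac{dr}{(1+r^2)^3},\qquad m=-M',$$
where $\nu_0$ is chosen so that $M(0)=1/2$. Since $\int_0^\infty(1+r^2)^{-3}dr=3\pi/16$, we have $\nu_0=2/(3\pi)+O(\omega^{-5})$. Differentiation gives
$$\tfrac14(1+\tau^2)\,m(\tau)=\nu_0-\tau M(\tau)=:\nu(\tau). \tag{14}$$
Here $\nu\ge0$, because
$$\tau M(\tau)\le\nu_0(1+\tau^2)^2\int_\tau^\infty\frac{4r\,dr}{(1+r^2)^3}=\nu_0.$$
Set $M=m=0$ and $\nu=\nu_0$ for $\tau>\omega$, and extend all three functions evenly. Then $m$ is a probability density whose mass on $[|\tau|,\infty)$ is $M(\tau)$. The function $\nu$ is $O(1)$-Lipschitz, since $|\nu'|\le M+|\tau|m=O(1)$.

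We need one integral, $I=\int_0^\omega m(\tau)/(1+\tau^2)\,d\tau$. Integration by parts gives $\int_0^\omega\tau M/(1+\tau^2)^2\,d\tau=1/4-I/2$. Dividing (14) by $(1+\tau^2)^2$ and integrating therefore yields
$$I=1-4\nu_0\int_0^\omega\frac{d\tau}{(1+\tau^2)^2}=\frac13+O(\omega^{-3}). \tag{15}$$

With $\tau_s=(s-1)/\ell$, define
$$\mu(s)=\frac{m(\tau_s)}\ell,\qquad a(s)=\frac{\ell^2}2(1+\tau_s^2).$$
Then $\mu$ is a probability density. On its support,
$$|s-1|\le\ell^{3/4},\qquad a(s)\le\ell^{3/2},\qquad\mu(s)\,a(s)=2\ell\,\nu(\tau_s). \tag{16}$$

**Reduction to one variable.** Apply (4) at $(a(s),s)$, and use $u(s)\ge(H(a,s)-g(s))/a$. This gives $\int\mu\,(u-g')\ge1-\gamma-\Lambda(g)$, where, with $a=a(s)$,
$$\Lambda(g)=\int\mu(s)\Big[g'(s)+\frac{g(s)-(1-\gamma)(1-a)\,g(s/(1-a))}a\Big]ds.$$
We claim that every non-negative, non-decreasing concave $g$ satisfies
$$\Lambda(g)\le\big(1+\ell/\pi+O(\ell^{3/2})\big)\,g(1). \tag{17}$$
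This proves the lemma, since $g(1)\le1$, $\ell/\pi=(4\gamma/\pi^2)^{1/3}$ and $\ell^{3/2}=O(\sqrt\gamma)$.

Both sides of (17) are linear in $g$ and depend only on its restriction to $[1/2,2]$. On that interval, $g$ is a non-negative mixture of the functions $g_t(s)=\min(s,t)$ with $t\in[1/2,2]$. So it suffices to treat $g_t$. Since $(1-a)g_t(s/(1-a))=\min(s,(1-a)t)$, we have $\Lambda(g_t)\le\Lambda_1+\Lambda_2+\Lambda_3$, where
$$\Lambda_1=\int_{s<t}\mu+t\int_{s\ge t}\mu,\qquad\Lambda_2=\int_{s<t}\mu(s)\Big(t-\frac{t-s}{a(s)}\Big)_+ds,\qquad\Lambda_3=\gamma\int\frac{\mu(s)\min(s,t)}{a(s)}\,ds.$$

**The three terms.** By the description of the tails of $m$,
$$\Lambda_1=g_t(1)+\ell\,|\tau_t|\,M(\tau_t).$$

The integrand of $\Lambda_2$ vanishes unless $s$ is in the support of $\mu$ and $0<t-s<t\,a(s)\le2\ell^{3/2}$. For such $s$, we have $t=1+O(\ell^{3/4})$ and $|\tau_s-\tau_t|\le2\ell^{1/2}$. It follows that $\nu(\tau_s)\le\nu(\tau_t)+O(\ell^{1/2})$, and that $a(s)$ lies between two numbers $a^\pm=(1\pm O(\ell^{1/2}))\,a(t)$. By (16), either $\Lambda_2=0$ or
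$$\Lambda_2\le\frac{2\ell\,(\nu(\tau_t)+O(\ell^{1/2}))}{a^-}\int_0^\infty\Big(t-\frac r{a^+}\Big)_+dr=\ell\,\nu(\tau_t)+O(\ell^{3/2}).$$
Now $|\tau|M(\tau)+\nu(\tau)=\nu_0$ for every $\tau$. Moreover, $\Lambda_1+\Lambda_2=g_t(1)$ unless $t=1+O(\ell^{3/4})$. In all cases, therefore,
$$\Lambda_1+\Lambda_2\le\Big(1+\frac{2\ell}{3\pi}+O(\ell^{3/2})\Big)g_t(1).$$

Finally, $\min(s,t)\le(1+\ell^{3/4})g_t(1)$ on the support of $\mu$, and $\gamma\int\mu/a=4\gamma I/\ell^2=\ell I/\pi$. By (15),
$$\Lambda_3\le\Big(\frac\ell{3\pi}+O(\ell^{3/2})\Big)g_t(1).$$
Adding the last two bounds proves (17). ∎

## F Proof of Theorem 3

Let
$$\Gamma(q,b)=\frac{q\,(e^{-b}-e^{-b/q})}{1-qe^{-b/q}}=1-\frac{1-qe^{-b}}{1-qe^{-b/q}}.$$
For $b\ge1$ we have $e^{b(1/q-1)}\ge1/q$, so $e^{-b}-e^{-b/q}$ is non-increasing there. The denominator is increasing in $b$. Hence $\Gamma(q,b)\le\gamma^*$ for all $b\ge0$.

Consider the profile behind the classical $1-1/e$ bound, $H(a,b)=1-(1-a)e^{-b}$. It is non-decreasing, DR and stationary, with $H(1,0)=1$ and $g(1)=1-1/e$. The function $\hat H(a,b)=1-(1-a)e^{-b/(1-a)}$, extended by $1$ at $a=1$, is concave because the perspective of a convex function is convex. Taking $q=1-a$ shows that $(1-\gamma^*)\hat H\le H\le\hat H$. So $\rho(\gamma)\le1-1/e$ for $\gamma\ge\gamma^*$. By (8), $\rho(\gamma)\ge1-1/e$ for every $\gamma$.

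Conversely, suppose $\rho(\gamma)=1-1/e$, and let $H$ attain the minimum in Problem 2. The function $e^b(g(b)-1)$ is non-decreasing, is at least $-1$, and equals $-1$ at $b=1$. Thus $g(b)=1-e^{-b}$ on $(0,1]$. For $0<b\le1$ and $0<q<1$, inequalities (7), (4) and (8) give
$$1-qe^{-b}\ \ge\ H(1-q,b)\ \ge\ (1-\gamma)\big(1-qe^{-b/q}\big).$$
Therefore $\gamma\ge\Gamma(q,b)$ for all such $q$ and $b$, which means $\gamma\ge\gamma^*$. ∎

## G Proof of Theorem 4

Rescale the first layer so that $w_{\max}=1$. Let $w_i$ be column $i$ of $W$, and let $\mathbf 1$ be the all-ones vector.

Delete the neurons whose input is identically zero. At a strictly positive point $z$, every remaining neuron has positive input. Backpropagation with right derivatives then gives a finite supergradient $p(z)\ge0$ of $\Psi$. Each coordinate of $p$ is a sum of products of non-negative, non-increasing functions of $z$. Hence $p$ is non-increasing, which is the antitone property of [5]. In particular, $\Psi$ is DR and subadditive.

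Fix $x\in\mathcal P$ and $s\in[1/2,1]$. Let $R\sim sx$ and $Z=W\mathbf 1_R$. Define
$$\tilde f(A)=\Psi(W\mathbf 1_A+2\cdot\mathbf 1),\qquad\tilde g(s)=E\tilde f(R).$$

**The shift changes little.** If $|R|\ge k/4$, then $Z\ge(\kappa/4)\mathbf 1$, and concavity gives $\tilde f(R)\le(1+8/\kappa)f(R)$. By Chebyshev's inequality, $|R|<k/4$ has probability at most $8/k\le8/\kappa$. In every case, $\tilde f(R)-f(R)\le\Psi(2\cdot\mathbf 1)\le\Psi(Wy)=1$. Thus
$$0\le\tilde g(s)-g(s)\le16/\kappa. \tag{18}$$

**A common supergradient.** Let $P=p(Z+\mathbf 1)$. For every $i$ we have $W\mathbf 1_{R+i}\le Z+\mathbf 1$, so
$$f(R+i)-f(R-i)\ge P\cdot w_i.$$
For $i\in R$ we have $Z-w_i+2\cdot\mathbf 1\ge Z+\mathbf 1$, so
$$\tilde f(R)-\tilde f(R-i)\le P\cdot w_i.$$
The supergradient inequality at $Z+\mathbf 1$ gives
$$P\cdot Wy\ \ge\ 1-\Psi(Z+\mathbf 1)+P\cdot(Z+\mathbf 1)\ \ge\ 1-\tilde f(R)+\sum_{i\in R}P\cdot w_i.$$
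Also $E\sum_{i\in R}(\tilde f(R)-\tilde f(R-i))=s\tilde g'(s)$. Taking expectations, we obtain for $s<1$
$$u(s)\ge E[P\cdot Wy]\ge1-\tilde g(s)+s\,\tilde g'(s). \tag{19}$$

**Averaging.** Let $\sigma=4/\sqrt\kappa\le1/2$ and $D=g(1)-g(1-\sigma)$. Concavity gives $D\le\sigma$, and $\int\mu g'=D/\sigma$. By (18), (19) and $\tilde g'\ge0$,
$$\int\mu u\ \ge\ 1-g(1)-\frac{16}\kappa+\frac{1-\sigma}\sigma\Big(D-\frac{16}\kappa\Big).$$
Therefore
$$g(1)+\int\mu\,(u-g')\ \ge\ 1-D-\frac{16}{\kappa\sigma}\ \ge\ 1-\frac8{\sqrt\kappa}.$$
Lemma 3 completes the proof. ∎

## H Proof of Corollary 1

**Algorithm.** Let $F_0(z)$ be the natural extension of $f_0$, evaluated at the coordinatewise minimum of $z$ and $\mathbf 1$. It is concave on $\mathbb R_+^n$, and $\mathcal L_f\le(1+\gamma)F_0$ everywhere.

For $x\in\mathcal P$ and $b\ge1/2$, the truncation of $z=ay+bx$ has $\ell_1$-norm at least $k/2$. Applying (3) with $\delta=\gamma^2$ gives
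$$\mathcal L_f(z)\ge\mathcal L_{f_0}(z)\ge(1-2\gamma^2)F_0(z).$$
Thus $H_x$ satisfies (4) for $b\ge1/2$, with $\gamma+2\gamma^2$ in place of $\gamma$. Lemmas 5 and 3 give the stated ratio.

**Hardness.** Take the profile $H$ of Appendix B with parameter $\theta\gamma$, and apply the construction of Appendix A. For small $\gamma$, we have $H=G=s$ whenever $s=a+b\le3/4$. In particular, $H$ is $1$-Lipschitz in each variable.

For $s\le1/2$, the construction gives exactly $Q=s+2\delta\min(s/\eta,1)$. For $s\ge1/2$, we have $|Q-H|=O(\delta)$ and $H\ge1/2$. So everywhere
$$Q=(1\pm O(\delta))\,\big(H+2\delta\min(s/\eta,1)\big).$$
Round the random variable $t$ in $G$ to the nearest multiple $\bar t$ of $\delta$. This changes $G$ by a factor $1\pm O(\delta)$. By (13), we obtain $f_0\le f_U\le(1+\theta\gamma)(1+O(\delta))f_0$, where $f_0$ is a positive multiple of
$$A\mapsto E\min\big\{\bar t\,|A\cap U|+|A\setminus U|,\ \bar t\,k\big\}+\frac{2\delta}\eta\min\{|A|,\ \eta k\}.$$
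For small $\delta$, the factor is at most $1+\gamma$.

This $f_0$ is a sum of $O(1/\delta)$ truncated modular functions, and $w_{\min}/w_{\max}\ge1/2$ for small $\gamma$ and $\delta$. Hence $\kappa\ge k/2$, which meets the promise for large $k$. Appendix A rules out any ratio exceeding $g(1)$ by a constant on these instances. The value of $g(1)$ computed in Appendix B gives the claim as $\theta\to1$ and $\omega\to\infty$. ∎
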